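\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\pcon}{\ominus}
\newcommand{\STQ}{\oplus_{\mathrm{STQ}}}
\newcommand{\Inf}{\mathrm{INF}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\PSP}{\mathsf{P}^{\#\mathsf{P}}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\bl}{{\circ}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A PSPACE Lower Bound for\\ Parallel Belief Contraction by Two Sentences}
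\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandler \& Booth define parallel contraction by a set of sentences by aggregating the
plausibility orderings that result from serial contraction by each of its members. We show that
this reduction can carry a large computational cost. If the serial operator is moderate,
lexicographic or STQ-lex contraction and the aggregator is Synchronous TeamQueue, then deciding
which conditionals are believed after \emph{one} contraction by \emph{two} sentences is
PSPACE-complete. This holds even when the prior simply orders valuations as binary numbers.
Hardness extends to every TeamQueue aggregator that serves its two inputs in a fixed rational
proportion, up to an error of $2^{m-m^{\varepsilon}}$ rounds for $m$ atoms. Unless
$\PSPACE=\PSP$, this tolerance cannot be raised to $2^m/m^{c}$. It follows that the rational
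closure of the intersection of two succinctly given rational consequence relations is
PSPACE-complete. It also follows that, unless $\PSPACE\subseteq\Ppoly$, these parallel
contractions cannot be replaced by polynomial-size sequences of natural, restrained or
lexicographic revisions and natural or moderate contractions.
\end{abstract}

\section{Introduction}

Theories of iterated belief change say how an agent's ordering of the possible worlds should
respond when beliefs are acquired or given up. Most of them deal with ``serial'' change, in which
the input is a single sentence. In ``parallel'' change, several sentences are processed at once.

Chandler \& Booth \cite{CB25} have proposed a way of obtaining iterated parallel contraction from
its serial counterpart. One contracts by each input sentence separately and then merges the
resulting orderings with a ``TeamQueue'' aggregator, a device that originates in
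\cite{BC16,BC19}. Their strongest results concern the Synchronous TeamQueue aggregator $\STQ$.
They characterise it by two principles, Factoring and Parity, and show that it returns the
rational closure \cite{LM92} of the conditional beliefs on which its inputs agree.

One might hope to strengthen these results into an \emph{effective} reduction of parallel to
serial change, since the serial case is computationally well understood. Liberatore
\cite{Lib97,Lib23} has shown that inference remains in $\PNP$ after arbitrarily long sequences of
many standard serial operations, and that histories of lexicographic revisions are a particularly
compact way of storing an ordering \cite{LibRep}. Can the outcome of a parallel contraction be
queried as cheaply, or stored as such a history? If $\STQ$ is an obstacle, does it help to relax
synchrony?

Under standard complexity assumptions, we answer these questions negatively for moderate,
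lexicographic and STQ-lex contraction, and for every aggregator that is even roughly synchronous.
A single contraction by two sentences in conjunctive normal form can evaluate an arbitrary
quantified Boolean formula. The contrast is sharpest for moderate contraction. There, in our
instances, both serial contractions and the resulting belief set can be computed in polynomial
time, yet comparing two worlds in the aggregate ordering is PSPACE-hard.

We know of no earlier complexity bound for TeamQueue aggregation. PSPACE-hardness has arisen in
belief change from unbounded nesting of counterfactuals with negation \cite{EG96}, whereas our
instances involve one contraction and one unnested conditional. The closest work concerns
round-robin allocation, in which agents take turns to pick their favourite remaining item. With
explicitly listed items and unboundedly many agents, computing the allocation is hard
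\cite{GP23}, and indeed complete \cite{GHHK26}, for the comparator circuit class $\mathsf{CC}$.
\emph{Strategic} play is PSPACE-hard for two submodular agents \cite{GHT26}. In our setting there
are only two queues, both derived from the same ordering, and they make no strategic choices. Our
proof adapts the idea of computing a value, using it and then uncomputing it. This is due to
Bennett \cite{Ben73} and underlies the simulations of formulas by Barrington \cite{Bar89} and
Ben-Or \& Cleve \cite{BOC92}. Cai \& Furst \cite{CF91} scaled such simulations up to PSPACE. What
we add is a way of running the recursion on the single integer by which one queue leads the other.

Section~\ref{s:back} recalls the operators and defines the inference problem.
Section~\ref{s:comp} shows how two queues evaluate a quantified formula. Section~\ref{s:main}
derives the lower bounds, together with upper bounds that mark their limits.
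Section~\ref{s:concl} lists some open questions. Proofs are given in the appendix.

\section{Background on parallel contraction}\label{s:back}

We work in a propositional language with $m$ atoms, where $m$ is part of the input. The set of
worlds $W=\{0,1\}^m$ is identified with $\{0,\dots,2^m-1\}$ via binary notation, and $\mods{A}$ is
the set of models of $A$. A belief state $\Psi$ is identified with a total preorder (TPO)
$\ple_\Psi$ on $W$. Its indifference classes, counted from the bottom, are its \emph{levels}. The
belief set $[\Psi]$ contains the sentences true throughout the first level. We have
$C\in[\Psi*B]$ iff $\min(\ple_\Psi,\mods{B})\subseteq\mods{C}$, in which case the conditional
$B>C$ belongs to the conditional belief set $[\Psi]_>$.

Lexicographic revision $\Psi*_{\mathrm L}A$ \cite{Nay94} puts the $A$-worlds below all others and
otherwise keeps the prior order. The \emph{counting order} $\Lambda_m$ is the usual order on
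$\{0,\dots,2^m-1\}$. An agent reaches it from complete indifference by lexicographically revising
by the negation of each atom in turn.

\subsection{TeamQueue aggregation}

Let $\ple_1,\dots,\ple_n$ be TPOs, which we call \emph{queues}. A \emph{schedule} is a sequence of
non-empty sets $J(1),J(2),\ldots\subseteq\{1,\dots,n\}$. It generates a TPO as follows. Put
$R_1=W$. In round $t$, each queue $i\in J(t)$ is \emph{served} and \emph{takes} the worlds in
$\min(\ple_i,R_t)$. The worlds taken form level $t$ of the output and are removed from $R_t$ to
give $R_{t+1}$. The run stops when no world remains. Note that several queues may take the same
world in the same round.

An aggregator $\oplus$ is a \emph{TeamQueue (TQ) aggregator} if each of its outputs is generated by
some schedule, which may depend on the inputs \cite{CB25}. We take aggregators to be defined for
all $m$. The aggregator $\STQ$ serves every queue in every round. Another TQ aggregator, MinRank,
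orders worlds by the least level number that they have in any input.

\subsection{Serial and parallel contraction}

We consider the four serial contraction operators discussed in \cite{BC16}; for the first three,
see also \cite{NGO07,RNO12}.
\begin{itemize}
\item \emph{Natural} contraction by $A$ makes $\min(\ple_\Psi,W)\cup\min(\ple_\Psi,\mods{\neg A})$
the first level and keeps the prior order on the other worlds.
\item \emph{Moderate} (or priority) contraction has the same first level. It is followed by the
other $\neg A$-worlds and then by the other $A$-worlds, each group in its prior order.
\item \emph{Lexicographic} contraction has as its $r$th level the union of the $r$th levels of the
restrictions of $\ple_\Psi$ to $\mods{A}$ and to $\mods{\neg A}$.
\item \emph{STQ-lex} contraction returns
$\STQ\langle\ple_\Psi,\ple_{\Psi*_{\mathrm L}\neg A}\rangle$.
\end{itemize}
All four preserve the prior order within $\mods{A}$ and within $\mods{\neg A}$ \cite{BC16}. Our
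PSPACE lower bounds only involve contraction by consistent, non-tautological sentences that are
believed, so conventions about other inputs do not affect them.

Given a serial operator $\div$ and an aggregator $\oplus$, Chandler \& Booth define parallel
contraction, which we write $\pcon$, by
\[
\ple_{\Psi\pcon\{A_1,\dots,A_n\}}\;=\;\oplus\langle\ple_{\Psi\div A_1},\dots,\ple_{\Psi\div A_n}\rangle .
\]
When all queues are served in round 1, the new belief set is $\bigcap_i[\Psi\div A_i]$. This is
their ``intersective'' principle.

\subsection{The inference problem}

A \emph{score circuit} for a TPO is a Boolean circuit that computes, in binary, a function
$\kappa:W\to\mathbb N$ such that $x\ple y$ iff $\kappa(x)\le\kappa(y)$. Lists of formulas
describing the levels, and histories of lexicographic revisions, both translate into score circuits
in polynomial time. We allow this general format in upper bounds. Our lower bounds for contraction
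only use $\Lambda_m$.

\begin{definition}
$\Inf(\div,\oplus)$ is the following problem: given a score circuit for $\Psi$ and sentences
$A_1,A_2,B,C$, decide whether $C\in[(\Psi\pcon\{A_1,A_2\})*B]$.
\end{definition}

As a baseline, we record the cost of the steps that precede aggregation.

\begin{proposition}\label{p:base}
Let $\div$ be moderate contraction.
(a) Given a score circuit for $\Psi$ and sentences $A,B,C$, deciding whether
$C\in[(\Psi\div A)*B]$ is in $\PNP$.
(b) If $A_1$ and $A_2$ are in CNF, then score circuits for $\Lambda_m\div A_1$ and
$\Lambda_m\div A_2$, and the at most three models of
$[\Lambda_m\div A_1]\cap[\Lambda_m\div A_2]$, can be computed in polynomial time.
\end{proposition}

\section{TeamQueue aggregation as computation}\label{s:comp}

\subsection{Balanced aggregators}

For a run on two queues, let $n_i(t)$ be the number of times that queue $i$ is served in the first
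$t$ rounds.

\begin{definition}\label{d:bal}
A TQ aggregator is \emph{balanced} if there are positive integers $\alpha,\beta$ and a real
$\varepsilon>0$ such that, for all sufficiently large $m$, its output on each pair of TPOs over
$\{0,1\}^m$ is generated by a schedule that satisfies
\[
|\alpha\, n_1(t)-\beta\, n_2(t)|\le 2^{\,m-m^{\varepsilon}}\qquad\text{throughout the run.}
\]
\end{definition}

This covers $\STQ$, strict alternation and weighted alternation. It also covers any rule whose
discrepancy is at most $|W|^{0.99}$. The schedule may depend on the inputs in an arbitrary way and
need not be computable. Our main technical result is that this freedom makes no difference.

\begin{theorem}\label{t:sim}
Let $\div$ be moderate, lexicographic or STQ-lex contraction and let $\oplus$ be balanced. Let
\[
\Phi(z)=Q_1v_1\cdots Q_kv_k\,\varphi(z,v_1,\dots,v_k)
\]
be a quantified Boolean formula with $\ell\ge0$ free variables, $k\ge1$ and $\varphi$ in DNF. From
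$\Phi$ one can compute in polynomial time a number $m$ (in unary) and CNF sentences
$A_1,A_2\in[\Lambda_m]$, and from $\Phi$ and $z\in\{0,1\}^\ell$ one can compute in polynomial time
worlds $x_z,y_z$, such that in $\Lambda_m\pcon\{A_1,A_2\}$
\[
y_z\prec x_z\ \text{ if $\Phi(z)$ is true,}\qquad x_z\prec y_z\ \text{ if $\Phi(z)$ is false.}
\]
\end{theorem}

To describe $A_1$ and $A_2$, we label each world with a letter:
\[
\la:\ \neg A_1\wedge A_2,\qquad \lb:\ A_1\wedge\neg A_2,\qquad
\lc:\ \neg A_1\wedge\neg A_2,\qquad \bl\ (\text{blank}):\ A_1\wedge A_2 .
\]
A pair of sentences thus corresponds to a word of length $2^m$. Roughly speaking, queue~1 works
through the letters $\la$ and $\lc$ from left to right, and queue~2 through the letters $\lb$ and
$\lc$. So an $\la$ delays queue~1 and a $\lb$ delays queue~2. A $\lc$ delays whichever queue
reaches it first, since the other finds it already gone. The difference between the two delays
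behaves as a counter.

\begin{example}
Take $\Lambda_3$, moderate contraction and $\STQ$, with the word $\bl\la\la\la\lc\lc\la\lb$. The
output is $\{0,1,4\}\prec\{2,5\}\prec\{3,7\}\prec\{6\}$. The block $\la\la\la$ gives queue~2 a lead
of three rounds, and $\lc\lc$ cuts this lead to one. The final pair $\la\lb$ reveals who is ahead,
since $7\prec6$. With $\lb\lb\lb$ in place of $\la\la\la$, we get $6\prec7$.
\end{example}

\subsection{Construction}\label{ss:con}

Fix $\alpha,\beta,\varepsilon$ as in Definition~\ref{d:bal}. Put $u=\alpha\beta(\alpha+\beta)$ and
fix an integer $h$ with $2^h\ge32u$. Given $\Phi$, put $m_0=\ell+7k+2h$. Let $m$ be the larger of
$m_0^{\lceil1/\varepsilon\rceil}$ and the constant from which on Definition~\ref{d:bal} applies.
Put
\[
g=m-m_0,\qquad \Delta=2^g,\qquad U=u\Delta .
\]
Then $g\ge0$ and $\Delta\ge2^{m-m^\varepsilon}$.

\paragraph{The counter.}
A word acts on an integer $d$ one letter at a time, from left to right. A blank does nothing,
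$\la$ adds $\alpha$, and $\lb$ subtracts $\beta$. The letter $\lc$ adds $\alpha$ if $d<-\Delta$
and subtracts $\beta$ if $d>\Delta$. Its action is \emph{undefined} if $|d|\le\Delta$, since that
is where the details of the schedule would matter. We call $U$ one \emph{unit}. For integers
$s\ge1$, define
\[
T(s)=\la^{\beta(\alpha+\beta)\Delta s},\qquad
T(-s)=\lb^{\alpha(\alpha+\beta)\Delta s},\qquad
N(s)=\lc^{2\alpha\beta\Delta s}\,\la^{\beta^2\Delta s}\,\lb^{\alpha^2\Delta s}.
\]
The word $T(\pm s)$ adds $\pm s$ units. As we check in the appendix, $N(s)$ moves the counter $s$
units towards zero, provided that it starts at least $5s$ units from zero.

\paragraph{Evaluating the formula.}
The counter can only be shifted or pulled towards zero, so a value stored in it cannot be
magnified later. We therefore compute subformulas at a \emph{larger} scale than the formula itself,
read off a sign, and then undo the subcomputations.

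A string $\xi\in\{0,1\}^{\ell+j}$, where $0\le j\le k$, has \emph{depth} $j$ and assigns values to
$z,v_1,\dots,v_j$. Let $\val(\xi)$ be $+1$ if it makes $Q_{j+1}v_{j+1}\cdots Q_kv_k\,\varphi$ true,
and $-1$ otherwise. For $j<k$, let $q_j=+1$ if $Q_{j+1}=\exists$ and $q_j=-1$ if
$Q_{j+1}=\forall$. Then
\begin{equation}\label{e:maj}
\val(\xi)=\sgn\bigl(\val(\xi0)+\val(\xi1)+q_j\bigr),
\end{equation}
and the sum on the right is odd.

Put $s_j=8^j$. We define words $F^\sigma_\xi$, for signs $\sigma=\pm1$, which will add
$\sigma s_j\val(\xi)$ units. At depth $k$, the \emph{leaf} $F^\sigma_\xi$ is
$T(-\sigma s_k)\,T(2\sigma s_k)$ if $\varphi(\xi)$ is true, and $T(-\sigma s_k)$ otherwise. At
depth $j<k$, for words $X$ and $Y$, let
\begin{align*}
G_\xi(X,Y)={}&F^+_{\xi0}\,F^+_{\xi1}\ \bigl\langle T(q_js_{j+1})\,X\,T(-q_js_{j+1})\bigr\rangle\
F^-_{\xi0}\,F^-_{\xi1}\\
&F^-_{\xi0}\,F^-_{\xi1}\ \bigl\langle T(-q_js_{j+1})\,Y\,T(q_js_{j+1})\bigr\rangle\
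F^+_{\xi0}\,F^+_{\xi1}.
\end{align*}
The two lines are concatenated. The angle brackets merely mark two subwords, which we call
\emph{brackets}. Writing $\lambda$ for the empty word, we set
\[
F^-_\xi=G_\xi(N(s_j),\lambda),\qquad F^+_\xi=G_\xi(\lambda,N(s_j)),\qquad
H_z=G_z(T(1)T(-1),\lambda).
\]
Let $H$ be the concatenation of the words $H_z$, for $z\in\{0,1\}^\ell$ in increasing order. Within
the subword $X=T(1)T(-1)$ of $H_z$, let $x_z$ be the position of the first $\la$ and $y_z$ that of
the first $\lb$.

\begin{lemma}\label{l:prog}
The action of $H$ on $0$ is defined. On reaching $x_z$, the counter is greater than $\Delta$ if
$\Phi(z)$ is true and less than $-\Delta$ if $\Phi(z)$ is false.
\end{lemma}

\paragraph{From words to sentences.}
We now insert blanks, which does not change the action of any word. Put $\eta=g+3k+h$. Since
$|T(\pm s)|\le Us$ and $|N(s)|\le2Us$, every leaf and every bracket has length at most
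$4Us_k\le2^\eta$. Pad each leaf on the right to length $2^\eta$. Lay out each word $G_\xi(X,Y)$ of
depth $j$ as sixteen segments of length $2^{\eta+4(k-j-1)}$, numbered $0,\dots,15$. Its eight
subwords $F$ fill the even segments, in order. Its two brackets, padded on the right, fill segments
$3$ and $11$. The other segments are blank. The word $H$ now has length
$L=2^{\ell+4k+\eta}=2^{m-h}$.

Put $K_1=2\beta L$, $K_2=2\alpha L$ and $M=\max(K_1,K_2)$. The word that labels $W$ is
\[
\Omega=\bl^{M}\ \la^{K_1}\ \lb^{K_2}\ \bl^{Z}\ H,\qquad Z=2^m-M-K_1-K_2-L .
\]
From now on, $x_z$ and $y_z$ denote positions in $\Omega$, that is, worlds. Let
$\gamma=\max(\alpha,\beta)$. Since $u\ge\gamma^2$ and $M+K_1+K_2+L\le7\gamma L$, we have
\begin{equation}\label{e:size}
Z\ge25\gamma^2L,\qquad \Delta\le L,\qquad \alpha K_1=\beta K_2 .
\end{equation}
The part of $\Omega$ before $H$ will ensure that neither queue takes the other's private letters.

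\begin{lemma}\label{l:cnf}
CNF sentences $A_1,A_2$ that correspond to $\Omega$ can be computed from $\Phi$ in polynomial
time. So can $x_z$ and $y_z$, given $z$.
\end{lemma}

\subsection{The queues follow the counter}

Let $\div$ be one of the three operators of Theorem~\ref{t:sim}, and let $\ple_i$ be the TPO of
$\Lambda_m\div A_i$. Fix any run on $\langle\ple_1,\ple_2\rangle$ in which
\begin{equation}\label{e:bal}
|\alpha n_1(t)-\beta n_2(t)|\le\Delta\qquad\text{throughout,}
\end{equation}
and write $\prec$ for the strict part of its output. By \emph{list $i$} we mean the models of
$\neg A_i$, in increasing order.

\begin{lemma}\label{l:reg}
Whenever queue $i$ is served, it takes the least remaining member of list $i$, if there is one, and
it takes no other non-blank world.
\end{lemma}

Let $\tau_i(w)$ be the number of members of list $i$ that are smaller than $w$ and are taken by
queue $i$ at some point in the run. Put $D(w)=\alpha\tau_1(w)-\beta\tau_2(w)$.

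\begin{lemma}\label{l:count}
(a) If the action of the letter of $w$ on $D(w)$ is defined, then its result is $D(w+1)$.
(b) If $D(x_z)>\Delta$ then $y_z\prec x_z$, and if $D(x_z)<-\Delta$ then $x_z\prec y_z$.
\end{lemma}

Theorem~\ref{t:sim} follows by combining Lemmas~\ref{l:prog}, \ref{l:cnf} and \ref{l:count}.

\section{The complexity of parallel contraction}\label{s:main}

\subsection{Inference}

Applying Theorem~\ref{t:sim} to closed formulas gives our main lower bound.

\begin{theorem}\label{t:hard}
Let $\div$ be moderate, lexicographic or STQ-lex contraction and let $\oplus$ be balanced. Then
$\Inf(\div,\oplus)$ is PSPACE-hard under polynomial-time many-one reductions. This remains so if
the prior is $\Lambda_m$, the sentences $A_1,A_2$ are believed and in CNF, $B$ has exactly two
models, and $C$ is a literal.
\end{theorem}

For $\STQ$ the bound is exact. Indeed, neither larger sets nor further contractions add to the
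difficulty.

\begin{theorem}\label{t:upper}
Let $\div$ be moderate, lexicographic or STQ-lex contraction and let $\oplus=\STQ$. Given a score
circuit for $\Psi$, non-empty finite sets of sentences $S_1,\dots,S_p$ and sentences $B,C$,
deciding whether $C\in[(\Psi\pcon S_1\pcon\cdots\pcon S_p)*B]$ is in $\PSPACE$. In particular,
$\Inf(\div,\STQ)$ is PSPACE-complete.
\end{theorem}

For schedules that eventually repeat, we obtain a complete classification.

\begin{theorem}\label{t:dich}
Let $\div$ be moderate contraction and let $\oplus$ use one fixed, eventually periodic schedule on
all pairs of TPOs. If this schedule serves both queues infinitely often, then $\Inf(\div,\oplus)$
is PSPACE-complete. Otherwise it is $\PNP$-complete.
\end{theorem}

This locates the cost among Chandler \& Booth's principles. They show that Factoring characterises
the TQ aggregators and that adding Parity singles out $\STQ$. The schedule
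$\{1,2\},\{1\},\{1\},\dots$ delivers Factoring and the intersective principle with inference in
$\PNP$. Requiring Parity as well makes inference PSPACE-complete.

\subsection{The connection to rational closure}

Chandler \& Booth \cite{CB25} prove that the conditional belief set of
$\STQ\langle\ple_1,\ple_2\rangle$ is the rational closure of $[\ple_1]_>\cap[\ple_2]_>$. Our
results measure the cost of taking this closure.

\begin{corollary}\label{c:rat}
Given score circuits for $\ple_1,\ple_2$ and a conditional $B>C$, membership of $B>C$ in
$[\ple_1]_>\cap[\ple_2]_>$ can be decided in $\PNP$, whereas membership in the rational closure of
this set is PSPACE-complete.
\end{corollary}

\subsection{Reduction to serial change}

One might accept an expensive computation if its outcome could then be stored in a convenient
form. This too is ruled out, however long one is prepared to spend on finding that form. Below,
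natural and restrained revision are as in \cite{Bou96,BM06}. Both make the minimal $A$-worlds the
first level. The former keeps the prior order on the other worlds, and the latter additionally
breaks their ties in favour of $A$.

\begin{theorem}\label{t:comp}
Let $\div$ be moderate, lexicographic or STQ-lex contraction and let $\oplus$ be balanced. Each of
the following implies $\PSPACE\subseteq\Ppoly$, where ``polynomial'' means bounded by a fixed
polynomial in $m+|A_1|+|A_2|$.
\begin{itemize}
\item[(i)] For all $m$ and all CNF sentences $A_1,A_2$, some Boolean circuit of polynomial size
decides the relation $x\ple y$ of $\Lambda_m\pcon\{A_1,A_2\}$.
\item[(ii)] For all $m$ and all CNF sentences $A_1,A_2$, the state $\Lambda_m\pcon\{A_1,A_2\}$ can
be reached from $\Lambda_m$ by a sequence of natural, restrained or lexicographic revisions and
natural or moderate contractions, by arbitrary sentences of polynomial total size.
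\end{itemize}
For $\STQ$, statement (i) is equivalent to $\PSPACE\subseteq\Ppoly$.
\end{theorem}

\subsection{Limits of the lower bound}

By Proposition~\ref{p:base}(a), two sentences are needed in the moderate case unless
$\PSPACE=\PNP$. The restrictions on the serial operator and on the aggregator cannot simply be
dropped either.

\begin{proposition}\label{p:lim}
\leavevmode
\begin{itemize}
\item[(a)] If $\div$ is natural contraction and $\oplus$ is a TQ aggregator that serves both queues
in round 1, then $\Inf(\div,\oplus)\in\PNP$.
\item[(b)] If $\div$ is moderate contraction and $\oplus$ is MinRank, then
$\Inf(\div,\oplus)\in\PSP$.
\item[(c)] Let $\div$ be moderate contraction and let $f(m)\in\{0,\dots,m\}$ be computable in time
polynomial in $m$. There is a TQ aggregator $\oplus$ that serves both queues in round 1 and keeps
$|n_1(t)-n_2(t)|\le2^{m-f(m)}$, and for which $\Inf(\div,\oplus)$ can be decided with a
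$\#\mathsf P$ oracle in time $2^{f(m)}$ times a polynomial in the input size.
\end{itemize}
\end{proposition}

Take $f(m)=\min(m,\lceil c\log_2m\rceil)$ in (c). It follows that, unless $\PSPACE=\PSP$,
Theorem~\ref{t:hard} fails if the tolerance $2^{m-m^\varepsilon}$ is replaced by $2^m/m^c$, for any
constant $c>0$.

\section{Concluding comments}\label{s:concl}

Order aggregation defines parallel contraction from serial contraction with very little apparatus.
We have seen that, for three standard serial operators and all balanced aggregators, it can
nevertheless carry out any polynomial-space computation in one step. The mechanism is that a queue
loses no time over a level that the other queue has already cleared. MinRank counts such levels
regardless, which is why counting suffices in Proposition~\ref{p:lim}(b).

The proofs of Lemmas~\ref{l:reg} and \ref{l:count} for moderate contraction apply equally to the
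pair $\Lambda_m*_{\mathrm L}\neg A_1$, $\Lambda_m*_{\mathrm L}\neg A_2$. So balanced aggregation of
two lexicographic revisions is also PSPACE-hard. This bears on the use of aggregation for parallel
\emph{revision} in \cite{CB25rev}.

Two questions remain open. Our priors have exponentially many levels, as histories of
lexicographic revisions typically do, and it would be useful to know which restrictions on the
input sentences make such priors manageable. Also, balance requires a fixed proportion between the
queues. We do not know whether hardness persists if one only requires that no queue wait more than
a constant number of rounds.

\begin{thebibliography}{99}\small

\bibitem{Bar89} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize
exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.} 38, 1989.

\bibitem{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17,
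1973.

\bibitem{BOC92} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of
registers. \emph{SIAM J. Comput.} 21, 1992.

\bibitem{BC16} R. Booth and J. Chandler. Extending the Harper Identity to iterated belief change.
\emph{IJCAI}, 2016. arXiv:1604.05419.

\bibitem{BC19} R. Booth and J. Chandler. From iterated revision to iterated contraction: extending
the Harper Identity. \emph{Artif. Intell.} 277, 2019.

\bibitem{BM06} R. Booth and T. Meyer. Admissible and restrained revision. \emph{J. Artif. Intell.
Res.} 26, 2006.

\bibitem{Bou96} C. Boutilier. Iterated revision and minimal change of conditional beliefs.
\emph{J. Philos. Logic} 25, 1996.

\bibitem{CF91} J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. \emph{Int. J.
Found. Comput. Sci.} 2, 1991.

\bibitem{CB25} J. Chandler and R. Booth. Parallel belief contraction via order aggregation.
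\emph{IJCAI}, 2025. arXiv:2501.13295.

\bibitem{CB25rev} J. Chandler and R. Booth. Parallel belief revision via order aggregation.
\emph{IJCAI}, 2025. arXiv:2505.13914.

\bibitem{EG96} T. Eiter and G. Gottlob. The complexity of nested counterfactuals and iterated
knowledge base revisions. \emph{J. Comput. Syst. Sci.} 53, 1996.

\bibitem{GP23} R. Garg and A. Psomas. Fairly allocating goods in parallel. arXiv:2309.08685, 2023.

\bibitem{GHT26} P.~W. Goldberg, A. Hollender and G. Tyrovolas. Equilibria of round-robin:
computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.

\bibitem{GHHK26} K.~N. Gowda, D.~E. Hershkowitz, R.~Z. Huang and G. Kehne. Improved parallel
algorithms for EF1 allocations. arXiv:2605.16791, 2026.

\bibitem{Kre88} M.~W. Krentel. The complexity of optimization problems. \emph{J. Comput. Syst.
Sci.} 36, 1988.

\bibitem{LM92} D. Lehmann and M. Magidor. What does a conditional knowledge base entail?
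\emph{Artif. Intell.} 55, 1992.

\bibitem{Lib97} P. Liberatore. The complexity of iterated belief revision. \emph{ICDT}, 1997.

\bibitem{Lib23} P. Liberatore. Mixed iterated revisions: rationale, algorithms, and complexity.
\emph{ACM Trans. Comput. Logic} 24, 2023.

\bibitem{LibRep} P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200,
2023.

\bibitem{Nay94} A.~C. Nayak. Iterated belief change based on epistemic entrenchment.
\emph{Erkenntnis} 41, 1994.

\bibitem{NGO07} A.~C. Nayak, R. Goebel and M.~A. Orgun. Iterated belief contraction from first
principles. \emph{IJCAI}, 2007.

\bibitem{RNO12} R. Ramachandran, A.~C. Nayak and M.~A. Orgun. Three approaches to iterated belief
contraction. \emph{J. Philos. Logic} 41, 2012.

\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time.
\emph{STOC}, 1973.

\bibitem{TW92} S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from \#PH to \#P.
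\emph{Theor. Comput. Sci.} 100, 1992.

\end{thebibliography}

\section*{Appendix: proofs}

We repeatedly use one observation. With an NP oracle, binary search finds the least value of a
score circuit on any non-empty set of worlds given by a circuit. So, given a score circuit for a
state, membership of $B>C$ in its conditional belief set is in $\PNP$: find the least score on
$\mods{B}$ and ask whether a model of $B\wedge\neg C$ attains it.

\begin{proof}[\bf Proof of Proposition~\ref{p:base}]
Let $\kappa<2^s$ be the prior score. Once its least values on $W$ and on $\mods{\neg A}$ are known,
we can write down a score circuit for $\Psi\div A$. It gives $0$ to the new first level,
$1+\kappa(w)$ to the other $\neg A$-worlds and $1+2^s+\kappa(w)$ to the other $A$-worlds. This
proves (a).

For (b), $\neg A_i$ is a DNF. Its least model, if any, is found by setting the unconstrained atoms
of each consistent term to $0$ and taking the least result. The models of the intersection of the
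two belief sets are these least models and the world $0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:prog}]
We first check the claim about $N(s)$. Its block of letters $\lc$ moves the counter by at most
$2\alpha\beta\gamma\Delta s\le2sU$. If the counter starts at least $5s$ units from zero, it
therefore keeps its sign throughout this block and stays at least $3sU>\Delta$ from zero. So the
action is defined. The total change is
\[
\Delta s\,(2\alpha^2\beta+\alpha\beta^2-\alpha^2\beta)=sU
\quad\text{or}\quad
\Delta s\,(-2\alpha\beta^2+\alpha\beta^2-\alpha^2\beta)=-sU,
\]
according as the starting value is negative or positive.

Next we prove the following by downward induction on the depth $j$ of $\xi$:
\begin{quote}
$(\ast)$ If the counter stands at $\nu$ units, with $|\nu|\le3s_j$, then the action of
$F^\sigma_\xi$ is defined and adds $\sigma s_j\val(\xi)$ units.
\end{quote}
For leaves this is immediate. Let $j<k$ and put
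$\theta=s_{j+1}(\val(\xi0)+\val(\xi1)+q_j)$. By \eqref{e:maj}, $\theta$ has sign $\val(\xi)$ and
$|\theta|\ge8s_j$. Hence $\nu+\theta$ has sign $\val(\xi)$, $\nu-\theta$ has sign $-\val(\xi)$, and
both have absolute value at least $5s_j$.

Read $F^\sigma_\xi$ from left to right, applying the induction hypothesis to each of its eight
subwords $F$.
\begin{itemize}
\item In $F^-_\xi$, the subword $X=N(s_j)$ is reached at $\nu+\theta$ units, so it adds
$-s_j\val(\xi)$ units. The rest of the first line subtracts $\theta$ again. The second line has
$Y=\lambda$, and its contributions cancel.
\item In $F^+_\xi$, the contributions of the first line cancel. The subword $Y=N(s_j)$ is reached
at $\nu-\theta$ units, so it adds $s_j\val(\xi)$ units. The rest of the second line adds $\theta$
back.
\end{itemize}
Each use of the induction hypothesis is legitimate. When a subword $F$ begins, the counter differs
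from $\nu$ by at most two uncancelled contributions of size $s_{j+1}$ and at most one of size
$s_j$. So it is at most $3s_j+16s_j+s_j\le3s_{j+1}$ units from zero. This proves $(\ast)$.

The same calculation applies to $H_z$, with $j=0$, $\nu=0$ and $X=T(1)T(-1)$, whose net effect is
zero. So $H_z$ takes $0$ to $0$, and it reaches $x_z$ at $\theta$ units. Here $\theta$ has sign
$\val(z)$ and $|\theta|U\ge8U>\Delta$. The lemma follows by concatenation.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:cnf}]
It suffices to construct a DNF for the positions of each of $\la,\lb,\lc$. Then $A_1$ is the
negation of the disjunction of those for $\la$ and $\lc$, and $A_2$ is the negation of the
disjunction of those for $\lb$ and $\lc$.

An interval of integers of at most $m$ bits is a union of $O(m)$ dyadic intervals. So it has a DNF
with $O(m)$ terms, computable from its endpoints. This deals with the blocks $\la^{K_1}$ and
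$\lb^{K_2}$.

The binary expansion of a position in $H$ consists of $h$ ones, the $\ell$ bits of $z$, then $k$
four-bit \emph{digits} that select nested segments, and finally $\eta$ further bits. An even digit
$\delta_1\delta_2\delta_30$ selects the subword $F^\sigma_{\xi\delta_3}$ of $G_\xi(X,Y)$, where
$\sigma=+1$ iff $\delta_1=\delta_2$. In particular, the sign of a subword depends on that one digit
only. There are two kinds of non-blank position.

\emph{Positions in a bracket of depth $j<k$.} The first $j$ digits are even and digit $j+1$ is $3$
or $11$. The contents of the bracket depend only on $j$, on digit $j+1$ and, if $j\ge1$, on the
first two bits of digit $j$. This gives $O(k)$ cases, each described by a conjunction of literals.
In each case the bracket consists of at most five blocks of equal letters, whose lengths can be
computed in binary in polynomial time. Each block is an interval condition on the bits that follow
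digit $j+1$.

\emph{Positions in a leaf.} All $k$ digits are even, and the first two bits of digit $k$ give
$\sigma$. The block $T(-\sigma s_k)$ is an interval condition on the last $\eta$ bits. The block
$T(2\sigma s_k)$ is another such condition, conjoined with $\varphi$ applied to $z$ and to the third
bits of the digits. Since $\varphi$ is a DNF, multiplying out gives $O(m|\varphi|)$ terms.

Finally, $x_z$ and $y_z$ lie in segment $3$ of $H_z$, at offsets $|T(8q_0)|$ and
$|T(8q_0)|+|T(1)|$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:reg}]
Write list $i$ as $e^i_1<\dots<e^i_{E_i}$, and the models of $A_i$ as $o^i_1<o^i_2<\cdots$. The
first $K_i$ members of list $i$ precede $H$ and the others lie in $H$, so $E_i\le K_i+L$. The
sequence $o^i$ begins with the $M$ initial blanks, followed by the first $K_{3-i}$ members of the
other list, followed by the $Z$ middle blanks.

\emph{The levels of the queues.} Each level of $\ple_i$ has at most two members, because the
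counting order is preserved within $\mods{A_i}$ and within $\mods{\neg A_i}$. For $r\le E_i$, we
claim that level $r$ of $\ple_i$ is as follows.
\begin{itemize}
\item Under moderate contraction, it is $\{e^i_1,o^i_1\}$ if $r=1$ and $\{e^i_r\}$ if $r>1$.
\item Under lexicographic and STQ-lex contraction, it is $\{e^i_r,o^i_r\}$.
\end{itemize}
Only STQ-lex requires an argument. We have $o^i_r<e^i_r$ for all $r\le E_i$. Indeed, if $r\le K_i$
then $o^i_r$ is an initial blank. If $r>K_i$ then $e^i_r$ lies in $H$, which is preceded by more
than $K_i+L$ models of $A_i$. By induction on $r$, in round $r$ of the synchronous aggregation of
$\Lambda_m$ and $\Lambda_m*_{\mathrm L}\neg A_i$, the former therefore takes $o^i_r$ and the latter
takes $e^i_r$.

We shall also use the following fact, which holds because each service clears the lowest level of
that queue that is not yet empty:
\begin{quote}
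$(\dagger)$ Once a queue has been served $n$ times, its first $n$ levels have been removed.
\end{quote}

\emph{The induction.} Suppose that the lemma holds in all rounds before $t$, and write $n_i$ for
$n_i(t-1)$. We treat a service of queue~1 in round $t$. The argument for queue~2 is obtained by
exchanging $1$ with $2$, $\la$ with $\lb$, and $\alpha$ with $\beta$. By the induction hypothesis,
the $\la$-worlds removed so far were all taken by queue~1, at most one per service. So $n_1$ is at
least their number.

\emph{Case 1: the least remaining member of list 1 is $e^1_r$, with $r\le K_1$.} Then
$n_1\ge r-1$, so by $(\dagger)$ the first $r-1$ levels of $\ple_1$ are gone. Queue~1 takes $e^1_r$
and possibly $o^1_r$. The latter is blank, since $r\le M$.

\emph{Case 2: the least remaining member of list 1 is $e^1_r$, with $r>K_1$.} Then $n_1\ge K_1$, so
the first $K_1$ levels of $\ple_1$ are gone. Under moderate contraction it follows that queue~1
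takes exactly $e^1_r$. To reach the same conclusion for the other two operators, it suffices to
show that $o^1_p$ is gone whenever $K_1<p\le K_1+L$.

By \eqref{e:bal} and \eqref{e:size}, $\beta n_2\ge\alpha K_1-\Delta\ge\beta K_2-L$, and so
$n_2\ge K_2-L$. Hence the first $K_2-L$ levels of $\ple_2$ are gone.
\begin{itemize}
\item If $K_1\ge K_2$, then $M=K_1$ and $o^1_p=e^2_{p-K_1}$. This world is on level
$p-K_1\le L\le K_2-L$ of $\ple_2$.
\item If $K_1<K_2$, then $M=K_2\ge K_1+2L$. So $p\le K_2-L$, and $o^1_p=o^2_p$ is on level $p$ of
$\ple_2$.
\end{itemize}
Either way, $o^1_p$ is gone.

\emph{Case 3: no member of list 1 remains.} Suppose for contradiction that queue~1 takes a
non-blank world $y$, which must be a $\lb$-world. Since $H$ contains $T(1)$, it has at least
$\Delta$ letters $\la$, so $n_1\ge K_1+\Delta$. By \eqref{e:bal},
$\beta n_2\ge\alpha K_1=\beta K_2$. By $(\dagger)$, the first $K_2$ members of list 2 are gone, and
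so $y$ lies in $H$. The $Z$ middle blanks are models of $A_1$ smaller than $y$, and hence lie
strictly below $y$ in $\ple_1$. They must all have been removed before round $t$.

On the other hand, $y$ is still present, so every earlier service of queue~2 removed a member of
list 2. Thus $n_2\le K_2+L\le3\gamma L$, and \eqref{e:bal} gives
$n_1\le\beta n_2+\Delta\le4\gamma^2L$. Each service takes at most two worlds, so at most
$2(n_1+n_2)\le14\gamma^2L$ worlds have been removed. This is less than $Z$ by \eqref{e:size}, a
contradiction.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:count}]
Let $\rho(w)$ be the round in which $w$ is removed. Suppose that $w$ is on list $i$ and that
$t\le\rho(w)$. By Lemma~\ref{l:reg}, each service of queue $i$ before round $t$ took exactly one
member of list $i$, and that member was smaller than $w$. So $n_i(t-1)\le\tau_i(w)$. If queue $i$
takes $w$ in round $t$, then all smaller members of list $i$ were removed in earlier rounds, and so
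$n_i(t-1)=\tau_i(w)$.

Combining this with \eqref{e:bal}, we obtain the following for any $x$ on list 1 and $y$ on list 2,
not necessarily distinct:
\begin{align}
\text{if queue 1 takes $x$ and }\rho(x)\le\rho(y),&\text{ then }
\alpha\tau_1(x)-\beta\tau_2(y)\le\Delta;\label{e:one}\\
\text{if queue 2 takes $y$ and }\rho(y)\le\rho(x),&\text{ then }
\alpha\tau_1(x)-\beta\tau_2(y)\ge-\Delta.\label{e:two}
\end{align}

Regarding (a): A blank is on neither list. By Lemma~\ref{l:reg}, an $\la$-world is taken by queue~1
alone and a $\lb$-world by queue~2 alone. So these three letters change $D$ by $0$, $\alpha$ and
$-\beta$ respectively. For a $\lc$-world $w$, put $x=y=w$. If $D(w)>\Delta$, then by \eqref{e:one}
queue~1 does not take $w$. So queue~2 alone does, and $D(w+1)=D(w)-\beta$. If $D(w)<-\Delta$, then
\eqref{e:two} likewise gives $D(w+1)=D(w)+\alpha$.

Regarding (b): The worlds $x_z,\dots,y_z-1$ are all $\la$-worlds, so $\tau_2(y_z)=\tau_2(x_z)$ and
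$\alpha\tau_1(x_z)-\beta\tau_2(y_z)=D(x_z)$. Queue~1 takes $x_z$ and queue~2 takes $y_z$. If
$D(x_z)>\Delta$, then \eqref{e:one} gives $\rho(y_z)<\rho(x_z)$. If $D(x_z)<-\Delta$, then
\eqref{e:two} gives $\rho(x_z)<\rho(y_z)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:sim}]
Use the construction of Section~\ref{ss:con}. The number $m$ is polynomial in $|\Phi|$, and
Lemma~\ref{l:cnf} gives the time bounds. World $0$ is blank, so $A_1,A_2\in[\Lambda_m]$. Since
$\oplus$ is balanced and $\Delta\ge2^{m-m^\varepsilon}$, its output is generated by a run that
satisfies \eqref{e:bal}.

We have $D(0)=0$. By Lemma~\ref{l:count}(a), the value of $D$ at the start of $H$ is
$\alpha K_1-\beta K_2=0$. The action of $H$ on $0$ is defined, by Lemma~\ref{l:prog}. So, by
Lemma~\ref{l:count}(a) and induction on positions, $D$ agrees with the counter throughout $H$. The
conclusion now follows from Lemma~\ref{l:prog} and Lemma~\ref{l:count}(b).
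\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:hard}]
Deciding the truth of a closed quantified Boolean formula is PSPACE-complete \cite{SM73}. The
matrix may be taken to be in DNF: introduce innermost universally quantified variables for its
subformulas, and state that either one of them has an incorrect value or the variable for the whole
matrix is true. Apply Theorem~\ref{t:sim} with $\ell=0$ to obtain $A_1$, $A_2$ and two worlds
$x,y$. Let $B$ have exactly the models $x$ and $y$, and let $C$ be a literal that is true at $y$
and false at $x$. Then $C\in[(\Lambda_m\pcon\{A_1,A_2\})*B]$ iff $\Phi$ is true.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:upper}]
We show that, for each operation involved, two worlds can be compared in the output using
polynomial space and calls to comparison procedures for the inputs.

Consider a TQ run. For each queue $i$ that has been served, keep one world $\mu_i$ that it took at
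its latest service. The worlds removed so far are exactly those $w$ such that $w\ple_i\mu_i$ for
some such $i$. Indeed, every such $w$ was removed by the end of that service. Conversely, if queue
$i$ took $w$, then $\mu_i$ was still present at the start of that round, so $w\ple_i\mu_i$. The
markers $\mu_i$ thus determine the remaining set, and they can be updated by enumerating worlds.
To compare $x$ and $y$, we simulate the run until one of them is removed. This works for $\STQ$,
and equally for any fixed eventually periodic schedule.

For moderate contraction and lexicographic revision, we need only evaluate sentences, compare
worlds and test minimality by enumeration. STQ-lex contraction combines lexicographic revision
with $\STQ$. For lexicographic contraction, the level of a world within $\mods{A}$ or
$\mods{\neg A}$ is found by climbing the levels, storing one representative and a binary counter.

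For the whole sequence $S_1,\dots,S_p$, these procedures call one another to depth $O(p)$, and each
call uses polynomial space of its own. A final enumeration checks whether all minimal models of $B$
satisfy $C$. Hardness follows from Theorem~\ref{t:hard}, since $\STQ$ has $n_1(t)=n_2(t)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:dich}]
Suppose that each period serves queue~1 exactly $\beta\ge1$ times and queue~2 exactly $\alpha\ge1$
times. Then $|\alpha n_1(t)-\beta n_2(t)|$ is bounded by a constant, so $\oplus$ is balanced.
Theorem~\ref{t:hard} gives hardness, and the proof of Theorem~\ref{t:upper} gives membership in
$\PSPACE$.

Otherwise there is a constant $t_0$ after which only one queue, say $i$, is served. The output
consists of its first $t_0$ levels, followed by the remaining worlds in the order $\ple_i$. With an
NP oracle, construct score circuits for both queues as in Proposition~\ref{p:base}, and find the
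scores of the worlds taken in the first $t_0$ rounds. These yield a score circuit for the output,
so the problem is in $\PNP$. For hardness, let $A_1,A_2$ be tautologies. Both queues, and hence the
output, are then $\Lambda_m$. Deciding whether a given literal holds in the lexicographically least
model of a given sentence $B$ is $\PNP$-complete \cite{Kre88}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:rat}]
The first claim follows by applying the opening observation of this appendix twice. For the second,
by the quoted result of \cite{CB25}, the problem is that of inference from
$\STQ\langle\ple_1,\ple_2\rangle$. This is in $\PSPACE$ by the proof of Theorem~\ref{t:upper}. It
is PSPACE-hard by Theorem~\ref{t:hard} for moderate contraction, since
Proposition~\ref{p:base}(b) supplies score circuits for the two queues in polynomial time.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:comp}]
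Assume (i) and take any language in $\PSPACE$. For each $\ell$, its members of length $\ell$ are
defined by a quantified Boolean formula $\Phi_\ell(z)$ of size polynomial in $\ell$. This is the
standard construction of \cite{SM73} with the input bits left free, and the matrix can be put in
DNF as above. Theorem~\ref{t:sim} gives sentences $A_1,A_2$ of polynomial size that do not depend
on $z$. Composing a circuit for $z\mapsto(y_z,x_z)$ with the comparison circuit from (i), we obtain
a polynomial-size circuit for the language at length $\ell$.

Next, (ii) implies (i). Fix a sequence as in (ii). For each step, fix one minimal world of the TPO
to which that step is applied. Fix also one minimal model of $A$ if the step is a revision by $A$,
or of $\neg A$ if it is a contraction by $A$, or else record that there is no such model. Given $x$
and $y$, let $V$ consist of $x$, $y$ and all these fixed worlds. Each of the five operations
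determines the new order of two worlds from their old order, their truth values for $A$, and their
membership of the relevant minimal sets. Membership is tested by comparison with the fixed worlds.
So the restriction of the TPO to $V$ can be updated step by step in polynomial time. Hard-wiring the
sequence and the fixed worlds gives the circuit required by (i).

Finally, for $\STQ$ the comparison problem is in $\PSPACE$ by the proof of Theorem~\ref{t:upper}.
If $\PSPACE\subseteq\Ppoly$, it has polynomial-size circuits, and hard-wiring $A_1,A_2$ gives (i).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:lim}]
Regarding (a): After round 1, both queues agree with the prior on the remaining worlds. So the
output is the union of their first levels, followed by the other worlds in their prior order. A
score circuit for it can be constructed with an NP oracle.

For (b) and (c), first construct score circuits $\kappa_1,\kappa_2$ for the two queues. Counting
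the distinct values of $\kappa_i$ up to a given bound, on a set of worlds given by a circuit, means
counting the strings that satisfy an NP predicate. By Toda \& Watanabe \cite{TW92}, every such
counting function is computable in polynomial time with a $\#\mathsf P$ oracle. We may assume that
$B$ is consistent.

Regarding (b): Compute the number $r_i$ of the lowest level of $\ple_i$ that meets $\mods{B}$. The
minimal models of $B$ under MinRank form the union of the sets $\min(\ple_i,\mods{B})$ over those
$i$ for which $r_i$ is least. Whether they all satisfy $C$ is decided with an NP oracle.

Regarding (c): Serve both queues in round 1. Then alternate between \emph{phases} of $2^{m-f(m)}$
rounds in which only queue~1 is served and phases of the same length in which only queue~2 is. The
bound on $|n_1-n_2|$ is clear. There are at most $2^{f(m)}$ phases, since the run has at most $2^m$
rounds. By the proof of Theorem~\ref{t:upper}, the remaining set after any round has the form
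$\{w:\kappa_1(w)>\theta_1\text{ and }\kappa_2(w)>\theta_2\}$. A phase for queue $i$ raises
$\theta_i$ to the $2^{m-f(m)}$th smallest value of $\kappa_i$ on this set, or ends the run if there
are fewer values. The new threshold is found by binary search with the counting function above.

Proceed until a model of $B$ is removed. If this happens in round 1, the minimal models of $B$ are
those on the first level. If it first happens in a phase for queue $i$, then all models of $B$ were
present when that phase began, so the minimal ones are $\min(\ple_i,\mods{B})$. In either case, an
NP oracle decides whether they all satisfy $C$.
\end{proof}

\end{document}
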